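\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\DeclareMathOperator{\std}{st}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Conditioning does not need $\sigma$-finiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rényi's axioms of 1955 put no countability condition on an unbounded law.
In 2017 Taraldsen, Tufto, and Lindqvist showed that such a law can be conditioned on any statistic, provided that it is $\sigma$-finite.
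We remove this assumption.
Every measure, and every general Rényi space, has a conditional law given any measurable map.
For a measure, the conditional law takes values in an ordered extension of the real numbers.
It is finitely additive for every value of the data, and its conditional probabilities are unique and countably additive almost everywhere.
The proof constructs, on an arbitrary measurable space, one limiting procedure that differentiates all pairs of finite measures.

The extension of the real numbers cannot be avoided.
We give necessary and sufficient conditions for existence and for uniqueness of a real valued conditional law, and show that a semifinite measure has one for every statistic only if it is $\sigma$-finite.
Whether countable additivity can be had for every value of the data is independent of ZFC, already for length in the plane.

\medskip
{\it Keywords:} {\bf conditional probability space; improper posterior; undominated model; differentiation of measures; lifting; infinitesimals}
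\end{abstract}

\tableofcontents

\section{Introduction}

An improper posterior is usually computed as a density with respect to a reference measure on the space of the data.
This works for every $\sigma$-finite joint law.
For other unbounded laws there may be no reference measure, and then it is not clear what the posterior should be.

Consider a point in the plane whose law $\mu$ is length, that is, one-dimensional Hausdorff measure.
Given that the point lies on a curve of finite positive length, it is uniformly distributed on the curve.
We observe the first coordinate $T$, and look for a law $\mu^t$ such that $\mu^t(AB)/\mu^t(B)$ is the probability of $A$ given $B$ and $T=t$.
Put $H=[0,1]\times\{0\}$ and $V_t=\{t\}\times[0,1]$.
Given $H\cup V_t$, the event $T=t$ has probability $1/2$, and after this observation $H$ has probability zero.
Hence $\mu^t(H)=0$ for every $t\in[0,1]$.
But then the ratio is $0/0$ when the condition is $H$ itself.
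So no real valued $\mu^t$ will do.
The example also suggests the remedy: $\mu^t(H)$ should be positive, but infinitely small compared with $\mu^t(V_t)$.

\citet[Theorem~1]{TTL17} prove that a $\sigma$-finite measure has a conditional law given any measurable map, unique up to a positive factor $c(t)$.
\citet{TTL18} and \citet{T19} obtain the same law as a density with respect to a $\sigma$-finite measure that dominates the law of $T$.
Under regularity assumptions there are disintegration theorems for $\sigma$-finite measures \citep{CP97}, for s-finite measures \citep{VO18}, and over strictly localizable image measures \citep[Section~452]{F03}.
All these results have a reference measure on the space of the data, and none covers the example.

Our purpose is to show that the remedy always works.
The main result, Theorem~\ref{tMain}, gives a conditional law with no assumption on the measure, the map, or the two measurable spaces.
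It also covers Rényi spaces that do not come from a measure.
Finite additivity and Rényi's product rule hold for every $t$, with no exceptional set.
The conditional law is a limit of elementary Bayesian updates, and the likelihoods used in these updates are the same for all priors and all models.
Theorem~\ref{tReal} determines exactly when the real valued statement of \citet{TTL17} remains true.
Theorem~\ref{tRegular} shows that, in ZFC, finite additivity for every $t$ cannot be improved to countable additivity for every $t$.

The tool is Theorem~\ref{tDiff}, which differentiates all pairs of finite measures at once.
On a countably generated $\sigma$-field, differentiation along one sequence of partitions is classical \citep[Chapter~VII]{D53}.
On a general $\sigma$-field, \citet{MS23} use partitions that depend on the pair of measures, and the lifting theorem \citep{M58,IT69} gives a method that depends on the measure in the denominator.
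To our knowledge, a method that depends on neither is new.
It is needed for conditioning on a general $\sigma$-field, since a sub-$\sigma$-field of the Borel sets is often not countably generated.

Several ideas are borrowed.
The transfinite induction, with martingale convergence at limits of countable cofinality, follows the usual proof of the lifting theorem \citep{IT69}.
The reduction of a differentiation theorem to a statement about zero limits is due to \citet{BL92,BL00}.
Conditional distributions as limits of elementary ones are studied by \citet{Tj74}.
The representation of conditional probabilities by measures with infinitesimal values goes back to \citet{K68}; see also \citet{H10}.

\section{Existence and uniqueness of conditional laws}

\subsection{The general case}

Let $(X,\cF)$ and $(Y,\cG)$ be non-empty measurable spaces, and write $AB$ for $A\cap B$.
Appendix~\ref{sApp} lists the standard notions and results that we use.

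A {\it general Rényi space} on $X$ consists of a family $\cB\subset\cF$, closed under finite unions, and probability measures $P(\cdot\mid B)$, $B\in\cB$, such that
\begin{equation}\label{eRenyi}
P(B\mid B)=1,\qquad P(AB\mid B')=P(A\mid B)\,P(B\mid B')
\end{equation}
for $A\in\cF$ and $B\subset B'$ in $\cB$.
These are the axioms of \citet{R55} for a family closed under unions.
Unlike \citet{TTL17}, we assume neither that countably many sets in $\cB$ cover $X$, nor that $P(B\mid B')>0$.
If each $P(\cdot\mid B)$ is only required to be finitely additive, we speak of a {\it finitely additive Rényi space}.

Any measure $\mu$ generates a general Rényi space, with $\cB=\{B:0<\mu(B)<\infty\}$ and $P(A\mid B)=\mu(AB)/\mu(B)$.
For an example of another kind, take the Borel sets in $\RR^n$ that have finite positive Hausdorff measure in some dimension, each with its normalized Hausdorff measure.

For a measurable $T:X\to Y$ put
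\[
Q_{A,B}(C)=P(A[T\in C]\mid B),\qquad Q_B=Q_{X,B}.
\]
Thus $Q_B$ is the law of $T$ given $B$.
A {\it window} is a measurable function $w:Y\to(0,\infty)$ with finitely many values.
Up to a constant factor, it is the likelihood of a noisy observation of $T$.

\begin{theo}\label{tMain}
For every $(Y,\cG)$ there are a directed set $I$, windows $w_i^t$ for $i\in I$ and $t\in Y$, and an ordered field $\KK\supset\RR$ with the following properties.
For every general Rényi space $(X,\cF,\cB,P)$ and every measurable $T:X\to Y$, the limit
\begin{equation}\label{eLimit}
P^t(A\mid B)=\lim_i\frac{E(1_A\,w_i^t(T)\mid B)}{E(w_i^t(T)\mid B)}
\end{equation}
exists for all $t\in Y$, $A\in\cF$, and $B\in\cB$. Furthermore:
\begin{enumerate}
\item[(a)] The function $t\mapsto P^t(A\mid B)$ is measurable for the completion of $Q_B$, and
\begin{equation}\label{eKolm}
P(A[T\in C]\mid B)=\int_C P^t(A\mid B)\,Q_B(dt),\qquad C\in\cG .
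\end{equation}
This determines it $Q_B$-almost everywhere.
If $A_1,A_2,\ldots$ are disjoint, then $P^t(\bigcup_nA_n\mid B)=\sum_nP^t(A_n\mid B)$ for $Q_B$-almost all $t$.
\item[(b)] For every $t$, $(X,\cF,\cB,P^t)$ is a finitely additive Rényi space, and $P^t(T\in C\mid B)\in\{0,1\}$ for all $C\in\cG$ and $B\in\cB$.
\item[(c)] Suppose that $P$ is generated by a measure $\mu$. For every $t$ there is a non-negative, finitely additive, $\KK$-valued function $\mu^t$ on the sets of finite measure, positive exactly on $\cB$, such that
\[
P^t(A\mid B)=\std\frac{\mu^t(AB)}{\mu^t(B)},\qquad A\in\cF,\ B\in\cB .
\]
Here $\std$ denotes the standard part.
\end{enumerate}
\end{theo}

For one fixed $B$, a solution of \eqref{eKolm} is an ordinary conditional probability.
The difficulty is to fit the solutions together.
There may be uncountably many mutually singular laws $Q_B$, and their exceptional sets may cover $Y$.

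Let $\cP$ be the set of pairs $(\lambda,\kappa)$ of finite measures on $\cG$ with $\kappa\ne0$, and write $\lambda(w)=\int w\,d\lambda$.
The next theorem is proved in Section~\ref{sDiff}.

\begin{theo}\label{tDiff}
For every $(Y,\cG)$ there are a directed set $I$ and windows $w_i^t$ such that
\[
D^t(\lambda,\kappa)=\lim_i\frac{\lambda(w_i^t)}{\kappa(w_i^t)}
\]
exists in $[0,\infty]$ for all $t\in Y$ and all $(\lambda,\kappa)\in\cP$, and:
\begin{enumerate}
\item[(i)] For $\kappa$-almost all $t$, $D^t(\lambda,\kappa)$ equals the $\kappa$-density at $t$ of the absolutely continuous part of $\lambda$.
\item[(ii)] If $\lambda$ and $\kappa$ are singular, then $D^t(\lambda,\kappa)\in\{0,\infty\}$ for every $t$.
\end{enumerate}
\end{theo}

\begin{proof}[Proof of Theorem~\ref{tMain}]
Use the windows of Theorem~\ref{tDiff}.
The limit \eqref{eLimit} exists and equals $D^t(Q_{A,B},Q_B)$.
Since $Q_{A,B}\le Q_B$, part (i) shows that it agrees $Q_B$-almost everywhere with $dQ_{A,B}/dQ_B$.
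Uniqueness of densities and monotone convergence give (a).

Let $P_w(A\mid B)$ denote the ratio in \eqref{eLimit} for a window $w$.
It is a probability measure in $A$, and $P_w(B\mid B)=1$.
If $B\subset B'$, then \eqref{eRenyi} gives
\[
E(1_{AB}\,w(T)\mid B')=E(1_A\,w(T)\mid B)\,P(B\mid B').
\]
This identity and its special case $A=X$ show that $P_w$ satisfies \eqref{eRenyi}.
Finite additivity and \eqref{eRenyi} pass to pointwise limits in $[0,1]$.
The last claim in (b) is clear if $Q_B(C)\in\{0,1\}$.
Otherwise $P^t(T\in C\mid B)=\lim_i\rho_i/(1+\rho_i)$ with $\rho_i=Q_B(1_Cw_i^t)/Q_B(1_{C^c}w_i^t)$, and $\rho_i$ tends to $0$ or $\infty$ by (ii).

For (c), choose an ultrafilter on $I$ that contains all tails $\{j:j\ge i\}$, and let $\KK$ be the corresponding ultrapower of $\RR$.
For a finite measure $\lambda$ on $\cG$, let $\lambda[t]\in\KK$ be the class of $(\lambda(w_i^t))_{i\in I}$.
It is additive in $\lambda$, and positive if $\lambda\ne0$.
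For $\mu(A)<\infty$ define
\begin{equation}\label{eNu}
\nu_A(C)=\mu(A[T\in C]),\qquad \mu^t(A)=\nu_A[t].
\end{equation}
Then $\mu^t(AB)/\mu^t(B)$ is the class of the net in \eqref{eLimit}, and its standard part is the limit of that net.
\end{proof}

Suppose that $\mu\neq0$ is $\sigma$-finite, and choose a finite measure $\nu$ with the same null sets as $\mu_T=\mu\circ T^{-1}$.
Then $\std(\mu^t(A)/\nu[t])=d\nu_A/d\nu\,(t)$ almost everywhere.
So division by the single factor $\nu[t]$ recovers the real valued conditional law of \citet{TTL17,TTL18}.

\subsection{Differentiation of all measures at once}\label{sDiff}

Give $[0,\infty]^{\cP}$ the compact product topology.
Write $w\lambda$ for the measure with $\lambda$-density $w$.
The windows act continuously on $[0,\infty]^\cP$ by
\[
(w\cdot r)(\lambda,\kappa)=r(w\lambda,w\kappa),
\]
and $v\cdot(w\cdot r)=(vw)\cdot r$.
For a $\sigma$-field $\cH\subset\cG$, let $O_\cH(r)$ be the closure of the set of all $w\cdot r$ with $w$ an $\cH$-measurable window.
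This set contains $r$ and increases with $\cH$.
It is closed and invariant under $\cH$-measurable windows, so
\begin{equation}\label{eOrbit}
s\in O_\cH(r)\quad\Longrightarrow\quad O_\cH(s)\subset O_\cH(r).
\end{equation}

Put $e(\lambda,\kappa)=\lambda(Y)/\kappa(Y)$, so that $(w\cdot e)(\lambda,\kappa)=\lambda(w)/\kappa(w)$.
The following rules hold for $w\cdot e$ when $w$ is $\cH$-measurable, and they define closed sets.
They hold therefore for every $r\in O_\cH(e)$.
\begin{enumerate}
\item[(R1)] $r$ is additive in $\lambda$, $r(0,\kappa)=0$, $r(\kappa,\kappa)=1$, and $r(a\lambda,b\kappa)=(a/b)\,r(\lambda,\kappa)$ for real $a,b>0$.
\item[(R2)] If $\lambda\le\lambda'$ and $\kappa\ge\kappa'\ne0$ on $\cH$, then $r(\lambda,\kappa)\le r(\lambda',\kappa')$.
\end{enumerate}
For $r\in O_\cG(e)$ they give $M^{-1}r\le w\cdot r\le Mr$, where $M=\max w/\min w$.
Consequently, for such $r$,
\begin{equation}\label{ePersist}
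r(\lambda,\kappa)\in\{0,\infty\},\quad s\in O_\cG(r)\quad\Longrightarrow\quad s(\lambda,\kappa)=r(\lambda,\kappa).
\end{equation}
This is the reason for using strictly positive windows.
A zero is never lost, and so exceptional sets do not accumulate in an uncountable induction.

We say that a family $(r^t)_{t\in Y}$ in $O_\cH(e)$ {\it differentiates} $\cH$ if the following holds:
whenever $(\lambda,\kappa)\in\cP$ and the two measures are singular on $\cH$, we have $r^t(\lambda,\kappa)=0$ outside a $\kappa$-null set in $\cH$.

\begin{lemma}\label{lReduce}
Let $(r^t)$ differentiate $\cH$, and let $(\lambda,\kappa)\in\cP$.
Let $f$ be a finite $\cH$-measurable density of the absolutely continuous part of $\lambda|_\cH$ with respect to $\kappa|_\cH$.
Then $r^t(\lambda,\kappa)=f(t)$ outside a $\kappa$-null set in $\cH$.
\end{lemma}

\begin{proof}
Let $N\in\cH$ be a $\kappa$-null set that carries the singular part of $\lambda|_\cH$.
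For rational $0\le a<b$ put $C=\{a\le f<b\}\setminus N$, and suppose that $\kappa(C)>0$.
Both $1_{C^c}\lambda$ and $1_{C^c}\kappa$ are singular to $1_C\kappa$ on $\cH$.
By (R2), for $t\in C$ outside a $\kappa$-null set in $\cH$,
\[
r^t(1_{C^c}\lambda,\kappa)\le r^t(1_{C^c}\lambda,1_C\kappa)=0,\qquad
r^t(1_{C^c}\kappa,\kappa)\le r^t(1_{C^c}\kappa,1_C\kappa)=0 .
\]
For these $t$, (R1) gives $r^t(1_C\kappa,\kappa)=1$ and $r^t(\lambda,\kappa)=r^t(1_C\lambda,\kappa)$.
Since $a1_C\kappa\le1_C\lambda\le b1_C\kappa$ on $\cH$, it follows that $a\le r^t(\lambda,\kappa)\le b$.

Discard $N$, the sets $C$ with $\kappa(C)=0$, and the countably many exceptional sets just found.
For each remaining $t$, $a\le f(t)<b$ implies $a\le r^t(\lambda,\kappa)\le b$.
Hence $r^t(\lambda,\kappa)=f(t)$.
\end{proof}

\begin{lemma}\label{lExtend}
Let $\cH\subset\cH'\subset\cG$ be $\sigma$-fields, and let $(r^t)$ differentiate $\cH$.
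There are $s^t\in O_{\cH'}(r^t)$ such that $(s^t)$ differentiates $\cH'$, and such that $s^t(\lambda,\kappa)\in\{0,\infty\}$ for every $t$ whenever $\lambda$ and $\kappa$ are singular on $\cH'$.
\end{lemma}

\begin{proof}
List all sets of $\cH'$ as $(E_\alpha)_{\alpha<\gamma}$.
For $\alpha\le\gamma$, let $\cH_\alpha$ be the $\sigma$-field generated by $\cH$ and the sets $E_\beta$ with $\beta<\alpha$.
Starting with $r_0^t=r^t$, we construct families $(r_\alpha^t)$ that differentiate $\cH_\alpha$ and satisfy
\begin{equation}\label{eInd}
r_\alpha^t\in O_{\cH_\alpha}(r_\beta^t)\qquad\text{for all }\beta\le\alpha\text{ and all }t .
\end{equation}
By \eqref{eOrbit}, the case $\beta=0$ ensures that $r_\alpha^t\in O_{\cH_\alpha}(e)$.

{\it Successor step.}
Let $E(t)$ be the one of $E_\alpha$ and $E_\alpha^c$ that contains $t$, and put
\[
v_n^t=1_{E(t)}+n^{-1}1_{E(t)^c}.
\]
Let $r_{\alpha+1}^t$ be a cluster point of the sequence $(v_n^t\cdot r_\alpha^t)_n$.
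Then \eqref{eInd} follows from \eqref{eOrbit}.

Let $\lambda$ and $\kappa$ be singular on $\cH_{\alpha+1}$, and let $F\in\{E_\alpha,E_\alpha^c\}$ have $\kappa(F)>0$.
Every set in $\cH_{\alpha+1}$ agrees on $F$ with a set in $\cH_\alpha$.
Hence $1_F\lambda$ and $1_F\kappa$ are singular on $\cH_\alpha$.
By the induction hypothesis and Lemma~\ref{lReduce}, there is $N\in\cH_\alpha$ with $\kappa(NF)=0$ such that
\[
r_\alpha^t(1_F\lambda,1_F\kappa)=0,\qquad r_\alpha^t(1_{F^c}\lambda,1_F\kappa)<\infty\qquad(t\notin N).
\]
For $t\in F\setminus N$, rules (R1) and (R2) give
\[
(v_n^t\cdot r_\alpha^t)(\lambda,\kappa)\le r_\alpha^t(v_n^t\lambda,1_F\kappa)
=n^{-1}r_\alpha^t(1_{F^c}\lambda,1_F\kappa)\longrightarrow0 .
\]
So $r_{\alpha+1}^t(\lambda,\kappa)=0$ outside a $\kappa$-null set in $\cH_{\alpha+1}$.

{\it Limit step.}
If $\alpha$ has countable cofinality, let $J\subset\alpha$ be an increasing cofinal sequence.
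Otherwise let $J=\alpha$.
Let $r_\alpha^t$ be a cluster point of the net $(r_\delta^t)_{\delta\in J}$.
For $\beta<\alpha$ this net is eventually in the closed set $O_{\cH_\alpha}(r_\beta^t)$, which proves \eqref{eInd}.
Let $\lambda$ and $\kappa$ be singular on $\cH_\alpha$.

Assume first that the cofinality is countable.
Let $g_\delta$ be the density of $\lambda$ with respect to $\lambda+\kappa$ on $\cH_\delta$.
By martingale convergence, $g_\delta\to g_\alpha$ along $J$, almost everywhere for $\lambda+\kappa$.
By singularity, $g_\alpha=0$ $\kappa$-almost everywhere.
We have $\kappa(g_\delta=1)=0$, and Lemma~\ref{lReduce} gives $r_\delta^t(\lambda,\kappa)=g_\delta(t)/(1-g_\delta(t))$ outside a $\kappa$-null set in $\cH_\delta$.
Since $J$ is countable, $r_\delta^t(\lambda,\kappa)\to0$ outside a $\kappa$-null set in $\cH_\alpha$.
For these $t$ we get $r_\alpha^t(\lambda,\kappa)=0$.

Assume next that the cofinality is uncountable.
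Then $\cH_\alpha=\bigcup_{\beta<\alpha}\cH_\beta$, so $\lambda$ and $\kappa$ are singular on some $\cH_\beta$ with $\beta<\alpha$.
Thus $r_\beta^t(\lambda,\kappa)=0$ outside a $\kappa$-null set in $\cH_\beta$.
By \eqref{eInd} and \eqref{ePersist}, $r_\alpha^t(\lambda,\kappa)=0$ outside the same set.

This completes the induction, and we put $s^t=r_\gamma^t$.
If $\lambda$ and $\kappa$ are singular on $\cH'$, then $\lambda(E_\alpha)=\kappa(E_\alpha^c)=0$ for some $\alpha<\gamma$.
In the step from $\alpha$ to $\alpha+1$, the value $(v_n^t\cdot r_\alpha^t)(\lambda,\kappa)$ equals $n^{-1}r_\alpha^t(\lambda,\kappa)$ for $t\in E_\alpha$, and $n\,r_\alpha^t(\lambda,\kappa)$ for $t\notin E_\alpha$.
Hence $r_{\alpha+1}^t(\lambda,\kappa)\in\{0,\infty\}$ for every $t$.
By \eqref{ePersist}, $s^t(\lambda,\kappa)$ has the same value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tDiff}]
The constant family $r^t=e$ differentiates $\{\emptyset,Y\}$, since singularity on this $\sigma$-field forces $\lambda=0$.
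Lemma~\ref{lExtend} with $\cH'=\cG$ gives $D^t\in O_\cG(e)$ with property (ii), and Lemma~\ref{lReduce} gives (i).

Fix a metric for the topology of $[0,\infty]$.
Let $I$ consist of the pairs $i=(\Phi,n)$ with $\Phi\subset\cP$ finite and $n\ge1$, ordered coordinatewise.
Since $D^t\in O_\cG(e)$, there is a window $w_i^t$ such that $\lambda(w_i^t)/\kappa(w_i^t)$ is within $1/n$ of $D^t(\lambda,\kappa)$ for all $(\lambda,\kappa)\in\Phi$.
These nets converge as claimed.
\end{proof}

\subsection{Real valued conditional laws}

We now ask when infinitesimals can be avoided.
In this subsection $\mu\neq0$ is semifinite, $\cR$ is the family of sets of finite measure, $\cB=\{B\in\cR:\mu(B)>0\}$, and $\nu_A$ is given by \eqref{eNu}.
A set in $\cG$ is {\it negligible} if it is $\mu_T$-null.
By semifiniteness, this means that it is $\nu_B$-null for all $B\in\cB$.
The abbreviation a.e.\ refers to negligible sets unless a measure is named.

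A {\it real conditional law} is a family of measurable functions $m_A:Y\to[0,\infty]$, $A\in\cF$, with two properties.
First, $m_\emptyset=0$ a.e., and $m_{\bigcup A_n}=\sum m_{A_n}$ a.e.\ for each disjoint sequence.
Second, for $B\in\cB$ we have $0<m_B<\infty$ $\nu_B$-a.e., and
\begin{equation}\label{eReal}
\nu_{AB}(C)=\int_C\frac{m_{AB}}{m_B}\,d\nu_B,\qquad A\in\cF,\ C\in\cG .
\end{equation}
This is the definition of \citet{TTL17}, with $m_A(t)$ in place of $\mu^t(A)$ and with the null sets of $\mu_T$.
The law is {\it unique} if for any two such families $m,m'$ there is a measurable $c:Y\to(0,\infty)$ with $m'_A=c\,m_A$ a.e.\ for every $A\in\cR$.

It is enough to construct $m$ on $\cR$.
If $A$ is a disjoint union of sets $A_1,A_2,\ldots\in\cR$, put $m_A=\sum m_{A_n}$.
A common refinement shows that two partitions give the same function a.e.
For all other $A$ put $m_A=\infty$.
This extension is countably additive a.e.

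A set $S\in\cG$ is a {\it support} of $\nu_B$ if $\nu_B(S^c)=0$ and every $\nu_B$-null measurable subset of $S$ is negligible.
Two supports of $\nu_B$ agree a.e.
Supports, and the maximal family used below, come from the theory of majorized experiments \citep{LMY88,Fu90}.
The gluing in part (b) is the standard argument for localizable measures \citep{S51}.

\begin{theo}\label{tReal}
Let $\mu\ne0$ be semifinite.
\begin{enumerate}
\item[(a)] A real conditional law given $T$ exists if and only if every $\nu_B$, $B\in\cB$, has a support.
\item[(b)] If it exists, then it is unique if and only if the Boolean algebra of $\cG$ modulo the negligible sets is complete.
\item[(c)] A real conditional law exists for every measurable map $T$ on $X$ if and only if $\mu$ is $\sigma$-finite.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Let $m$ be a real conditional law and put $S_B=\{m_B>0\}$.
Then $\nu_B(S_B^c)=0$.
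Let $N\subset S_B$ be $\nu_B$-null.
For $B'\supset B$ in $\cB$, equation~\eqref{eReal} gives $\int_N m_B/m_{B'}\,d\nu_{B'}=0$.
The integrand is positive $\nu_{B'}$-a.e.\ on $N$, so $\nu_{B'}(N)=0$.
Every set in $\cB$ is contained in such a $B'$.
Hence $N$ is negligible, and $S_B$ is a support.
The same use of large sets $B'$ shows that $m_A<\infty$ a.e.\ for $A\in\cR$, and that $m_A=0$ a.e.\ if $\mu(A)=0$.

Conversely, assume that each $\nu_B$ has a support $S_B$.
By Zorn's lemma there is a maximal family of non-negligible sets $C_j\in\cG$, each contained in some $S_{B_j}$, with negligible pairwise intersections.
Put $\rho_j=1_{C_j}\nu_{B_j}$.
A measurable subset of $C_j$ is $\rho_j$-null exactly when it is negligible.
For $A\in\cR$ the set $J_A=\{j:\nu_A(C_j)>0\}$ is countable.
If $A\in\cB$, then $S_A\setminus\bigcup_{j\in J_A}C_j$ has negligible intersection with every $C_j$, and it is negligible by maximality.
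So $\nu_A$ is carried by $\bigcup_{j\in J_A}C_j$ for every $A\in\cR$.
Define
\[
m_A=\sum_{j\in J_A}1_{C_j}\,\frac{d(1_{C_j}\nu_A)}{d\rho_j}.
\]
For any countable $J\supset J_A$, this is a density of $\nu_A$ with respect to the $\sigma$-finite measure $\sum_{j\in J}\rho_j$, and it vanishes outside $\bigcup_{j\in J}C_j$.
These two properties determine $m_A$ a.e.
The set $J=J_B$ serves for all measurable subsets of a given $B\in\cR$.
Countable additivity on $\cR$ follows by monotone convergence.
A density $m_B$ of the finite measure $\nu_B$ is positive and finite $\nu_B$-a.e., and \eqref{eReal} is the chain rule for densities.

(b) Assume that the algebra is complete, and let $m,m'$ be real conditional laws.
For $B\in\cB$, both $m_B$ and $m_B'$ are positive and finite a.e.\ on $S_B$, and zero a.e.\ outside.
Put $c_B=m_B'/m_B$ on $S_B$, and $c_B=0$ elsewhere.
If $B\subset B'$, then \eqref{eReal} gives $m_B/m_{B'}=m'_B/m'_{B'}$ a.e.\ on $S_{B'}$, so $c_B=c_{B'}$ a.e.\ on $S_B$.
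By passing to $B\cup B'$, we get $c_B=c_{B'}$ a.e.\ on $S_BS_{B'}$ for arbitrary $B,B'\in\cB$.

For rational $q>0$, let $W_q$ represent the supremum of the sets $\{c_B>q\}$, $B\in\cB$.
For each $B$, the set $\{c_B>q\}\cup S_B^c$ is an upper bound of this family.
Hence $W_qS_B=\{c_B>q\}$ a.e., and $c=\sup_q q1_{W_q}$ equals $c_B$ a.e.\ on $S_B$.
Replace the values $0$ and $\infty$ of $c$ by $1$.
Then $m'_A=c\,m_A$ a.e.\ for all $A\in\cR$.

Conversely, assume uniqueness, and let $\cC\subset\cG$.
In finding a supremum we may assume that $\cC$ contains $\emptyset$ and is closed under countable unions.
For $A\in\cR$ choose $C_A\in\cC$ of maximal $\nu_A$-measure.
Then $\nu_A(C\setminus C_A)=0$ for all $C\in\cC$.
If $A\subset B\in\cR$, it follows that $\nu_A(C_A\triangle C_B)=0$, and therefore
\[
m'_A:=(1+1_{C_A})\,m_A=(1+1_{C_B})\,m_A\quad\text{a.e.}
\]
So $m'$ defines a real conditional law.
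Let $c$ be the factor given by uniqueness, and put $W=\{c=2\}$.
Then $\nu_B(W\triangle C_B)=0$ for all $B\in\cB$.
This gives $\nu_B(C\setminus W)=0$ for all $C\in\cC$, so $W$ is an upper bound of $\cC$.
If $W'$ is another upper bound, then $\nu_B(W\setminus W')=\nu_B(C_B\setminus W')=0$ for all $B$.
Hence $W$ is the supremum.

(c) If $\mu$ is $\sigma$-finite, then $\mu_T$ has the same null sets as a finite measure $\nu$, and $\{d\nu_B/d\nu>0\}$ is a support of $\nu_B$.

Assume that $\mu$ is not $\sigma$-finite, and fix $B\in\cB$.
Let $\cG$ consist of the measurable subsets of $B^c$ that have $\sigma$-finite measure, together with their complements in $X$.
This is a $\sigma$-field.
Let $T$ be the identity map into $(X,\cG)$, and suppose that $S$ is a support of $\nu_B$.
Then $S$ meets $B$, so $S^c$ has $\sigma$-finite measure.
Hence $\mu(S\setminus B)=\infty$, and there is $N\subset S\setminus B$ with $0<\mu(N)<\infty$.
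The set $N$ belongs to $\cG$ and is $\nu_B$-null, but it is not negligible.
So $\nu_B$ has no support, and (a) applies.
\end{proof}

\section{Examples}

\subsection{Undominated statistical models}

Let $P_\theta$ be a probability kernel from a parameter space to a sample space $(Y,\cG)$, and let the prior $\pi$ be any measure.
For $\pi(A)<\infty$ put $M_A=\int_AP_\theta\,\pi(d\theta)$.
Theorem~\ref{tMain}, applied to the joint law, gives the posterior
\[
\pi^y(A)=M_A[y],\qquad \pi^y(A\mid B)=D^y(M_{AB},M_B)\quad\text{for }0<\pi(B)<\infty .
\]
It is defined for every observation $y$, and $\pi^y(A)$ is additive in the prior.

The model also has a likelihood function, namely $L_y(\theta)=P_\theta[y]\in\KK$.
For $P_{\theta'}$-almost all $y$, the standard part of $L_y(\theta)/L_y(\theta')$ is the usual likelihood ratio of $P_\theta$ to $P_{\theta'}$.
If the prior is carried by finitely many points, then $\pi^y(A)=\sum_{\theta\in A}L_y(\theta)\pi(\{\theta\})$ exactly.
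No dominating measure is assumed.

\subsection{Sequential updating}

Let $\cG_1\subset\cG_2\subset\cdots\subset\cG$ describe data that arrive in stages.
Repeated use of Lemma~\ref{lExtend} gives families $(D_n^t)$ that differentiate $\cG_n$, with $D_{n+1}^t\in O_{\cG_{n+1}}(D_n^t)$.
By Lemma~\ref{lReduce}, $P_n^t(A\mid B)=D_n^t(Q_{A,B},Q_B)$ is a conditional probability given the data at stage $n$.
Let $E_n^t$ be the corresponding expectation of simple functions.
For a window $v$ we have
\[
(v\cdot D_n^t)(Q_{A,B},Q_B)=\frac{D_n^t(vQ_{A,B},Q_B)}{D_n^t(vQ_B,Q_B)}
=\frac{E_n^t(1_A\,v(T)\mid B)}{E_n^t(v(T)\mid B)} .
\]
The first equality holds with any $w\cdot e$ in place of $D_n^t$.
It passes to the closure because the denominator stays between $\min v$ and $\max v$.
The second equality is (R1).
So, for every $t$, $P_{n+1}^t$ is a limit of elementary Bayesian updates of $P_n^t$, along a net of $\cG_{n+1}$-measurable windows that does not depend on $P$.

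\subsection{Windows cannot be replaced by sets}

One might hope for nets of measurable sets $C_i^t$ such that, for each $(\lambda,\kappa)\in\cP$ and $\kappa$-almost all $t$, eventually $\kappa(C_i^t)>0$, and $\lambda(C_i^t)/\kappa(C_i^t)$ converges to the density.
This is impossible on an uncountable power $Y$ of $\{0,1\}$ with the product $\sigma$-field.

Fix $y\in Y$.
The choice $\kappa=\delta_y$ gives a measurable set $S\ni y$ such that, for each $t\in S$, eventually $y\in C_i^t$.
The set $S$ depends on countably many coordinates, so it contains a point $t\ne y$.
The measures $\delta_y$ and $\delta_t$ are singular, and no $\delta_t$-null set contains $t$.
Hence $\delta_y(C_i^t)/\delta_t(C_i^t)\to0$, which says that eventually $y\notin C_i^t$.
This is a contradiction.

\subsection{Length in the plane}

Theorem~\ref{tMain} resolves the example in the Introduction.
The value $\mu^t(H)$ is positive for every $t$.
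The point $t$ is an atom of $Q_{H\cup V_t}$, so \eqref{eKolm} gives $P^t(H\mid H\cup V_t)=0$.
Thus $\mu^t(H)/\mu^t(V_t)$ is a positive infinitesimal, as anticipated.

In the plane it is natural to ask for countable additivity for every $t$.
As in the $\sigma$-finite case, where $\mu^t(B)$ can be $0$ or $\infty$, we then allow each condition to be dropped on a null set.
A {\it regular version} assigns to each $t$ a general Rényi space $(X,\cF,\cB_t,R^t)$, with $\cB_t\subset\cB$ possibly empty.
It is required, for each $A\in\cF$ and $B\in\cB$, that $B\in\cB_t$ and $R^t(A\mid B)=P^t(A\mid B)$ for $Q_B$-almost all $t$.

The cardinals in the next theorem are defined in Appendix~\ref{sApp}.
The counting argument that ends the proof of (b) is the vertical-horizontal method of \citet{DP19}, who credits it to Fremlin.

\begin{theo}\label{tRegular}
\begin{enumerate}
\item[(a)] If $\add(\cN)=\mathfrak c$, then a regular version exists for every measure $\mu$ and every measurable map $T$ between standard Borel spaces.
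\item[(b)] If $\non(\cN)<\cov(\cN)$, then length in the plane has no regular version given the first coordinate.
\end{enumerate}
The existence of a regular version in this example is therefore independent of ZFC, if ZFC is consistent.
\end{theo}

\begin{proof}
(a) List $\cB$ as $(B_\alpha)_{\alpha<\gamma}$ with $\gamma\le\mathfrak c$.
Let $\cA$ be a countable algebra that generates $\cF$, and let $\cA_\alpha$ be the algebra generated by $\cA$ and the sets $B_\beta$, $\beta\le\alpha$.
Let $\cU_\alpha$ consist of the unions of $B_\alpha$ with finitely many sets $B_\beta$, $\beta\le\alpha$.
For $U\in\cB$, let $k_U^t$ be a regular conditional distribution of $P(\cdot\mid U)$ given $T=t$.
Call $\alpha$ {\it good} for $t$ if
\[
k_U^t(A)=P^t(A\mid U)\qquad\text{for all }U\in\cU_\alpha,\ A\in\cA_\alpha .
\]
These are fewer than $\mathfrak c$ equations.
Each holds $Q_U$-almost everywhere, and $Q_{B_\alpha}\ll Q_U$.
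Hence $\alpha$ is good for $Q_{B_\alpha}$-almost all $t$.

Let $\cB_t$ be the union of the families $\cU_\alpha$ with $\alpha$ good for $t$, and put $R^t(\cdot\mid U)=k_U^t$.
Then $R^t(U\mid U)=1$ for $U\in\cB_t$.
Let $U\in\cU_\alpha$ and $U'\in\cU_\beta$, with $\alpha$ and $\beta$ good, and put $\delta=\max(\alpha,\beta)$.
Then $U\cup U'\in\cU_\delta$, so $\cB_t$ is closed under finite unions.
If $U\subset U'$, then $U'\in\cU_\delta$ and $U\in\cA_\delta$.
Theorem~\ref{tMain}(b) now gives $k_{U'}^t(AU)=k_U^t(A)\,k_{U'}^t(U)$ for $A\in\cA$.
Both sides are finite measures in $A$, so they agree on $\cF$.

(b) Assume that a regular version exists.
For $a\in[3/2,2]$ and $b\in[1,3/2]$, let $L_a$ and $L'_b$ be the unions of $H$ with the graphs over $[0,1]$ of $x\mapsto a$ and $x\mapsto x+b$, respectively.
Given either set, $T$ is uniform on $[0,1]$.
The Borel sets are countably generated, so there are Lebesgue null sets $N_a$ and $N_b'$ such that, for $t\in[0,1]$,
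\begin{align*}
t\notin N_a&\ \Longrightarrow\ L_a\in\cB_t,\quad R^t(\cdot\mid L_a)=\tfrac12\bigl(\delta_{(t,0)}+\delta_{(t,a)}\bigr),\\
t\notin N'_b&\ \Longrightarrow\ L'_b\in\cB_t,\quad R^t(\cdot\mid L'_b)=\frac{\delta_{(t,0)}+\sqrt2\,\delta_{(t,t+b)}}{1+\sqrt2}.
\end{align*}
Suppose that $t=a-b$ is outside $N_a\cup N_b'$.
Then $U=L_a\cup L_b'\in\cB_t$.
Put $p=R^t(L_a\mid U)$ and $q=R^t(L_b'\mid U)$, so that $p+q\ge1$.
Rule \eqref{eRenyi}, applied to the points $(t,0)$ and $(t,a)$, gives
\[
\frac p2=\frac q{1+\sqrt2},\qquad \frac p2=\frac{\sqrt2\,q}{1+\sqrt2}.
\]
This forces $p=q=0$, which is impossible.
Hence $a-b\in N_a\cup N_b'$ for all $a$ and $b$.

Choose a non-null set $Z\subset[3/2,2]$ of cardinality $\non(\cN)$.
The null sets $a-N_a$, $a\in Z$, are fewer than $\cov(\cN)$, so some $b\in[1,3/2]$ lies in none of them.
Then $a-b\in N_b'$ for all $a\in Z$.
So $Z$ is contained in the null set $b+N_b'$, a contradiction.
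\end{proof}

\section{Final remarks}

The assumption of $\sigma$-finiteness has a precise role.
By Theorem~\ref{tReal}, it is what allows a conditional law to be expressed on one real scale, whatever the statistic.
By Theorem~\ref{tMain}, conditioning itself does not need it.

The construction uses the axiom of choice, and the values on null sets are not canonical.
It also gives measurability only for the completed laws.
Some such limitation is unavoidable.
For fixed $\kappa$, send a bounded measurable $f\ge0$ to the function $t\mapsto D^t(f\kappa,\kappa)$.
This extends to a positive linear lifting of $L^\infty(\kappa)$.
It is multiplicative, since by (ii) it maps indicators to indicators.
Theorem~\ref{tDiff} therefore contains the lifting theorem for complete finite measures.
\citet{BS92} show that it is consistent with ZFC that Lebesgue measure on the Borel sets of $[0,1]$ has no linear lifting.
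So one cannot prove Theorem~\ref{tDiff} in ZFC with all functions $t\mapsto D^t(\lambda,\kappa)$ measurable for $\cG$ itself.

\appendix

\section{Appendix on measure theory}\label{sApp}

\subsection{Measures}

A measure is semifinite if every set of infinite measure contains a set of finite positive measure.
Two measures $\lambda$ and $\kappa$ are singular on a $\sigma$-field $\cH$ if $\lambda(S)=\kappa(S^c)=0$ for some $S\in\cH$.
A statement holds $\kappa$-almost everywhere if it holds outside a measurable $\kappa$-null set.
A Boolean algebra is complete if every subset has a supremum.

Besides the Radon-Nikodym theorem and the Lebesgue decomposition, we use two standard results \citep{Ka02}.
The first is martingale convergence.
If $\lambda\le\rho$ are finite measures, and the $\sigma$-fields $\cH_n$ increase and generate $\cH$, then the densities $d\lambda/d\rho$ on $\cH_n$ converge $\rho$-almost everywhere to the density on $\cH$.
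The second is that a probability measure on a standard Borel space has a regular conditional distribution given any measurable map.

\subsection{Ultrapowers}

Given an ultrafilter on $I$, identify two elements of $\RR^I$ if they agree on a set in the ultrafilter.
The quotient $\KK$ is an ordered field that contains $\RR$.
If $z\in\KK$ lies between two real numbers, then there is a unique real number $\std z$ with $|z-\std z|<1/n$ for all $n$.
If $I$ is directed and the ultrafilter contains the tails, then the standard part of the class of a convergent real net is its limit.

\subsection{Null sets on the line}

Let $\cN$ be the family of Lebesgue null sets, and let $\mathfrak c$ be the cardinality of $\RR$.
The least number of null sets with a non-null union is $\add(\cN)$.
The least number of null sets that cover $\RR$ is $\cov(\cN)$.
The least cardinality of a non-null set is $\non(\cN)$.
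These cardinals are unchanged if $\RR$ is replaced by an interval of positive length.

An atomless probability measure on a standard Borel space is isomorphic to Lebesgue measure on $[0,1]$.
It follows that, for any probability measure on such a space, a union of fewer than $\add(\cN)$ null sets is null.
Martin's axiom implies $\add(\cN)=\mathfrak c$, while $\non(\cN)<\cov(\cN)$ holds in the random real model \citep{BJ95}.

\end{document}
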